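\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,booktabs,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\inner[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ucb}{\mathrm{ucb}}
\newcommand{\lcb}{\mathrm{lcb}}
\newcommand{\Rrs}{R^{\textit{rs}}_T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\title{The Minimax Regret of Robust Bayesian Satisficing}
\author{Claude}
\date{Autonomous unpublished manuscript}

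\begin{document}
\maketitle

\begin{abstract}
Robust satisficing (RS) asks for decisions that meet a target and degrade as slowly as possible under an unknown distribution shift. With a kernel model of the reward and an adaptive environment, the RoBOS algorithm has RS regret $\tilde O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. We determine the optimal rate. With $K$ actions and $\gamma_T\le\sqrt T$, the minimax regret in the worst case over kernels is
\[
\tilde\Theta\Big(\min\Big\{\gamma_T\sqrt T,\ \min\{K,\gamma_T\}^{1/5}\gamma_T^{2/5}T^{3/5}\Big\}\Big).
\]
Thus RoBOS is optimal when the information gain is small, even with two actions, and satisficing robustly is polynomially harder than optimizing. The second rate is attained by a new algorithm, which also has regret $\tilde O(K^{1/5}T^{4/5})$ for every bounded kernel. We further show that regret $\tilde\Omega(\gamma_T^{3/4}\sqrt T)$ can be forced with only polynomially many contexts. As a consequence, no construction of confidence bands, whatever its estimator, has cumulative width $\tilde O(\sqrt{\gamma_TT})$ for all kernels under adaptive sampling, even on domains of polynomial size.
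\end{abstract}

\section{Introduction}

In contextual {\em Bayesian optimization} (BO) \cite{srinivas,krause}, the reward of an action depends on a context that the learner does not control. The learner usually has a forecast of the context distribution, and the forecast can be wrong. Distributionally robust BO \cite{kirschner} protects against errors of a prescribed size. {\em Robust satisficing} (RS) \cite{long}, which descends from Simon's theory of aspiration levels \cite{simon}, instead fixes a target and minimizes the shortfall per unit of forecast error. Saday, Y{\i}ld{\i}r{\i}m and Tekin \cite{saday} brought this objective to BO. Their algorithm RoBOS has RS regret $\tilde O(\gamma_T\sqrt T)$, and its analysis allows the environment to react to past outcomes. This feature matters in applications such as drug dosing, where a patient's reports depend on earlier readings. Later work treats input perturbations \cite{saday25,kinnunen}, with a regret bound of the same order in \cite{saday25}.

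The bound $\gamma_T\sqrt T$ is vacuous once $\gamma_T\ge\sqrt T$, and there are good reasons to suspect that it is loose. Ordinary kernel bandits with finitely many actions have regret $\tilde O(\sqrt{\gamma_TT})$ \cite{valko}, and a lower bound of this order holds very generally \cite{ma}. With two actions, the same rate is attainable against adaptively chosen contexts \cite{foster}. Jin \cite{jin} recently settled linear contextual bandits with adaptive contexts: the rate is $K^{1/4}\sqrt{dT}$ for $K\le d$ actions in dimension $d$, and $d\sqrt T$ is reached only with exponentially many actions. To our knowledge, the optimal rate for RS has remained unknown.

The extra factor $\sqrt{\gamma_T}$ in the analysis of RoBOS comes from the width of its confidence intervals. Whether such intervals can be tightened was posed as an open problem in \cite{vakili}. Lattimore \cite{lattimore} gave a negative answer in continuous time. Hu and Simchi-Levi \cite{hu} did so in discrete time for intervals centered at the posterior mean, and asked about other interval constructions. These results concern the error at one point and one time. They do not bound the {\em cumulative} width, which is what governs regret, and they do not constrain algorithms that avoid confidence intervals.

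\textbf{Contributions.}
\begin{itemize}
\item We give an algorithm, {\em Quantile Robust Satisficing} (QuaRS), with regret $\tilde O((\min\{K,\gamma_T\}D^2T^3)^{1/5})$, where $D=\min\{\gamma_T,\sqrt T\}$. The bound does not depend on the number of contexts.
\item We prove a lower bound that matches the better of QuaRS and RoBOS up to logarithms whenever $\min\{K,\gamma_T\}\le\sqrt T$ (Table~\ref{tbl:rates}). In particular, two actions suffice to force regret $\tilde\Omega(\gamma_T\sqrt T)$.
\item By a different construction, we force regret $\tilde\Omega(\gamma_T^{3/4}\sqrt T)$ with two actions and polynomially many contexts. The difficulty therefore cannot be removed by a union bound over the domain.
\item We deduce the same two lower bounds for the cumulative width of {\em any} valid confidence bands. The first shows that the standard bands are optimal in the worst case.
\end{itemize}

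\begin{table}[t]
\caption{Minimax rates up to logarithmic factors. The last column is the rate for maximizing a linear reward when adaptive contexts are revealed in advance \cite{jin}.}\label{tbl:rates}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
\toprule
Actions & Information gain & Robust satisficing & Optimization\\
\midrule
$K=2$ & $\gamma_T\le T^{1/6}$ & $\gamma_T\sqrt T$ & $\sqrt{\gamma_TT}$\\
$K=2$ & $T^{1/6}\le\gamma_T\le T^{1/2}$ & $\gamma_T^{2/5}T^{3/5}$ & $\sqrt{\gamma_TT}$\\
$K=2$ & $\gamma_T\ge T^{1/2}$ & $T^{4/5}$ & \\
$K\ge\gamma_T$ & $\gamma_T\le T^{1/4}$ & $\gamma_T\sqrt T$ & $\gamma_T^{3/4}\sqrt T$\\
$K\ge\gamma_T$ & $T^{1/4}\le\gamma_T\le T^{1/2}$ & $(\gamma_TT)^{3/5}$ & $\gamma_T^{3/4}\sqrt T$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Organization.} Section~\ref{sec:problem} states the model. Section~\ref{sec:alg} describes QuaRS and Section~\ref{sec:upper} bounds its regret. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} discusses what remains open. Complete proofs are in the appendix.

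\section{Problem definition}\label{sec:problem}

We use the model of \cite{saday}. There are $K\ge2$ actions forming a set $\cX$, a finite context set $\cC$, and an unknown reward function $f$ on $\cZ:=\cX\times\cC$. In round $t\in[T]$, the environment selects a reference distribution $P_t$ and a true distribution $P_t^*$ on $\cC$, and reveals only $P_t$. The learner picks $x_t\in\cX$. A context $c_t\sim P_t^*$ is drawn independently of this choice, and the learner observes $c_t$ and $y_t=f(z_t)+\eta_t$, where $z_t:=(x_t,c_t)$. The noise $\eta_t$ is $1$-subgaussian conditionally on everything that precedes it. The environment is {\em adaptive} in the same sense as in \cite{jin}: the pair $(P_t,P_t^*)$ may depend on $f$, on all earlier rounds and on private randomness.

\textbf{Optimization objective.} Fix a known target $\tau$ and a known continuous discrepancy $\Delta\ge0$ between distributions on $\cC$. Our upper bound holds for every such $\Delta$. Our lower bounds use a {\em maximum mean discrepancy} (MMD), as in \cite{saday}. For $g:\cZ\to\mathbb R$, write $g_x:=g(x,\cdot)$ and $\inner{P,g_x}:=\E_{c\sim P}\,g(x,c)$. The {\em fragility} of $x$ under $g$ is
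\[
\kappa_t(x;g):=\min\{\kappa\ge0:\ \inner{P,g_x}\ge\tau-\kappa\Delta(P,P_t)\text{ for all }P\},
\]
with $\min\emptyset=\infty$. Let $x_t^*$ minimize $\kappa_t(x;f)$, and let $\kappa_t$ be the minimum.

\begin{assumption}\label{ass:feasible}
The environment chooses $P_t$ so that $\kappa_t<\infty$ in every round.
\end{assumption}

\textbf{Regret measure.} The {\em robust satisficing regret} of \cite{saday} is
\[
\Rrs:=\sum_{t=1}^Tr_t,\qquad r_t:=\big(\tau-\kappa_t\Delta(P_t^*,P_t)-\inner{P_t^*,f_{x_t}}\big)^+ .
\]

\textbf{Regularity assumptions.} The function $f$ lies in the unit ball of the reproducing kernel Hilbert space $\mathcal H$ of a known kernel $k$ with $k(z,z)\le1$. We write $\phi(z):=k(z,\cdot)$. Since $|f|\le1$ and $x_t^*$ meets the benchmark, $r_t\le2$. The {\em product setting} of \cite{saday} is the case where $k=k_\cX k_\cC$ and $\Delta$ is the MMD of $k_\cC$. The maximum information gain is
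\[
\gamma_T:=\max_{z_1,\dots,z_T\in\cZ}\tfrac12\log\det\big(I+[k(z_i,z_j)]_{i,j}\big).
\]
A kernel of rank $d$ has $\gamma_T\le\frac d2\log(1+T)$. We fix a known $\Gamma\ge\max\{1,\gamma_T\}$ and put
\[
D:=\min\{\Gamma,\sqrt T\},\qquad K_*:=\min\{K,4\Gamma\},\qquad L:=\log(12KT^2).
\]
A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $L$.

\textbf{GP surrogate and confidence intervals.} For a regularizer $\lambda\ge1$, let
\[
V_t:=\lambda I+\sum_{j<t}\phi(z_j)\phi(z_j)^{\mathsf T},\quad s_t(z):=\norm{\phi(z)}_{V_t^{-1}},\quad \mathsf U_t(v):=V_{t+1}^{-1}\big(V_tv+y_t\phi(z_t)\big).
\]
The Gaussian process (GP) posterior mean satisfies $\mu_1=0$ and $\mu_{t+1}=\mathsf U_t(\mu_t)$. The posterior standard deviation is $\sqrt\lambda\,s_t$.

Functions $\lcb_t\le\ucb_t$ computed from the first $t-1$ observations are {\em valid bands} if $\PP(\lcb_t\le f\le\ucb_t\text{ on }\cZ)\ge1-1/T$ for every $t\le T$, every $f$ in the unit ball and every adaptive rule for choosing the points. The argument behind RoBOS applies to any such bands.

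\begin{lem}\label{lem:bands}
For valid bands, the rule $x_t\in\arg\min_x\kappa_t(x;\ucb_t)$ satisfies $\E\Rrs\le2+\E\sum_{t}(\ucb_t-\lcb_t)(z_t)$.
\end{lem}

For $\lambda=1$, the bands $\mu_t\pm(1+\sqrt{2\gamma_T+2\log T})s_t$ are valid \cite[Theorem~2]{abbasi}, and $\sum_ts_t(z_t)^2\le4\gamma_T$. This recovers the guarantee $\tilde O(\Gamma\sqrt T)$ of RoBOS.

\section{QuaRS for robust Bayesian satisficing}\label{sec:alg}

RoBOS uses intervals so wide that it essentially never overestimates the fragility. QuaRS accepts overestimates in a small fraction of the rounds in exchange for narrower intervals. Its parameters are
\begin{equation}\label{eq:params}
\lambda:=D,\qquad \alpha:=\Big(\frac{K_*D^2L}{T^2}\Big)^{1/5},\qquad \beta:=\alpha\sqrt{T/D},\qquad \zeta:=\frac{\alpha^2}{K_*}.
\end{equation}
It maintains a finitely supported distribution $q_t$ over {\em candidates} $v\in\mathcal H$. Let $\clip$ denote truncation to $[-1,1]$. Each candidate has its own indices
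\[
\ucb_t^v:=\clip(v+\beta s_t)+1/T,\qquad \lcb_t^v:=\clip(v-\beta s_t).
\]
It claims the fragility $\hat\kappa_t(v):=\min_x\kappa_t(x;\ucb_t^v)$ and recommends a minimizer $\hat x_t(v)$.

\textbf{Selection.} QuaRS follows the mass $\alpha$ of candidates with the smallest claims. Formally, it chooses $\chi_t(v)\in[0,1]$ with $\E_{q_t}\chi_t=\alpha$ such that, on the support of $q_t$,
\begin{equation}\label{eq:quantile}
\chi_t(v)>0\text{ and }\chi_t(v')<1\quad\Longrightarrow\quad\hat\kappa_t(v)\le\hat\kappa_t(v').
\end{equation}
It draws $v_t$ from $\nu_t:=\chi_tq_t/\alpha$ and plays $\hat x_t(v_t)$. Let $p_t$ be the law of this action.

\textbf{Reweighting.} After observing $c_t$ and $y_t$, define
\begin{gather*}
A_t:=\frac1TI+\sum_xp_t(x)\phi(x,c_t)\phi(x,c_t)^{\mathsf T},\\
\hat y_t(x):=\phi(x,c_t)^{\mathsf T}A_t^{-1}\phi(z_t)\,y_t,\qquad \ell_t(x):=K_*+\norm{\phi(x,c_t)}^2_{A_t^{-1}}.
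\end{gather*}
For a candidate $v$, abbreviate $x=\hat x_t(v)$ and $\bar\mu=\clip\mu_t(x,c_t)$, and set
\begin{gather}
g_t(v):=\big(\lcb_t^v(x,c_t)-\bar\mu\big)^+,\qquad u_t(v):=\zeta+\frac{g_t(v)}{32\,\ell_t(x)}\Big(\hat y_t(x)-\bar\mu-\frac{g_t(v)}2\Big),\notag\\
M_t(v):=1+\chi_t(v)\big(u_t(v)+u_t(v)^2\big)\ \ge\ \tfrac34 .\label{eq:mult}
\end{gather}
The weight of $v$ is multiplied by $M_t(v)$. Each selected candidate thus earns a bonus $\zeta$, and bets on the amount by which it claims to beat the GP mean.

\textbf{Repairs.} Following \cite{jin}, we let a candidate occasionally correct itself. An upward or downward {\em repair} at $z$ replaces $v$ by $v\pm\beta V_t^{-1}\phi(z)/s_t(z)$, and does nothing if $\phi(z)=0$. Fragility depends on all contexts, including those that never occur, so a candidate must also find where to repair. The next lemma supplies a search distribution whose success probability does not depend on $|\cC|$.

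\begin{lem}\label{lem:witness}
For each $t$, $v$ and $x$ there is a distribution $Q_{t,v,x}$ on $\cC$, defined without reference to $f$, with the following property. If $\kappa_t(x;\ucb_t^v)>\kappa_t(x;f)$, then $c\sim Q_{t,v,x}$ satisfies $f(x,c)>v(x,c)+\beta s_t(x,c)$ with probability at least $1/(2T)$.
\end{lem}

The {\em random move} of $v$ in round $t$ is as follows. With probability $1/(4T)$, repair downward at $(\hat x_t(v),c_t)$. With probability $1/(4T)$, draw $x$ uniformly and $c\sim Q_{t,v,x}$, and repair upward at $(x,c)$. Otherwise do nothing.

\begin{algorithm}[H]
Inputs $\cX$, $\cC$, $\tau$, $\Delta$, $k$, $T$, $\Gamma$. Let $q_1$ be the point mass at $0$\\
\For{$t=1,\dots,T$}{
1. Observe $P_t$ and compute $\hat\kappa_t$, $\hat x_t$ and $\chi_t$\\
2. Draw $v_t\sim\nu_t$, play $x_t=\hat x_t(v_t)$, and observe $c_t$ and $y_t$\\
3. Let $q_t'$ be proportional to $M_tq_t$\\
4. Let $q_{t+1}$ be the law of $\mathsf U_t(v')$, where $v'$ is the random move of $v\sim q_t'$
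}
\caption{QuaRS}
\end{algorithm}

Several ingredients are borrowed. Experts that make few corrections go back to \cite{bendavid}, and their use with ridge regression and a least-squares reward estimate is due to \cite{jin}. Heeding a small optimistic minority is a principle from apple tasting \cite{helmbold}, the bonus is in the spirit of \cite{zhang}, and a growing regularizer was used in \cite{whitehouse}. The selection and reweighting steps address a difficulty specific to RS. The loss $r_t$ involves the unobserved size of the shift and a positive part, so it cannot be handed to a standard bandit master.

\section{Regret analysis}\label{sec:upper}

\begin{thm}\label{thm:upper}
Suppose that $\alpha\le1/2$ and $\alpha\zeta T\ge1$. Against every adaptive environment satisfying Assumption~\ref{ass:feasible}, QuaRS has
\[
\E\Rrs\le200\,\big(K_*D^2T^3L\big)^{1/5}.
\]
\end{thm}

\textit{Proof Sketch:} We follow a candidate $v_t^*$ that repairs exactly when it needs to. Each repair reduces its squared distance to $f$ by $\beta^2$, so it makes $O(D/\beta^2)$ repairs in expectation, at a total cost of $O(DL/\beta^2)$ in log-weight. In the other rounds its claim is at most $\kappa_t$. If it is then not fully selected, every selected candidate is optimistic, and the regret is controlled by $g_t$ and $\beta s_t$. If it is selected, it gains weight. A large $g_t$ reduces the total weight, while the bonuses increase its logarithm by only $O(\alpha\zeta T)$. Comparing the two weights bounds both kinds of rounds, and \eqref{eq:params} balances the terms.\qed

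The two conditions in the theorem exclude only easy cases. If $\alpha>1/2$, then $\Rrs\le2T\le4\alpha T$ for any learner. If $\alpha\le1/2$ and $\alpha\zeta T<1$, then $D^2L<\alpha^2T<T$. Hence $D=\Gamma$ and $\Gamma\sqrt T\le\alpha T$, so RoBOS attains the rate. Since RoBOS always has regret $\tilde O(D\sqrt T)$, we obtain the following.

\begin{cor}\label{cor:upper}
For all $K$, $\Gamma$ and $T$, either RoBOS or QuaRS, chosen from these parameters alone, has expected regret $\tilde O(\min\{D\sqrt T,(K_*D^2T^3)^{1/5}\})$. This is $\tilde O(K^{1/5}T^{4/5})$ for every kernel.
\end{cor}

\section{Lower bounds}\label{sec:lower}

In this section the noise is standard Gaussian and $\tau=0$. We say that a context set, kernel and discrepancy {\em force regret} $R$ if every learner has $\E\Rrs\ge R$ for some $f$ in the unit ball and some adaptive environment satisfying Assumption~\ref{ass:feasible}. The constants $c_0>0$, $d_0$ and $m_0$ below are universal.

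\begin{thm}\label{thm:lower}
Let $K\ge2$, $d\ge d_0$ and $T\ge d^2$, and put $K':=\min\{K,d\}$. There are a finite context set, a kernel of rank at most $d$ and an MMD that force regret
\[
c_0\min\Big\{d\sqrt T,\ \Big(\frac{K'}{\log K'}\,d^2T^3\Big)^{1/5}\Big\}.
\]
For $K=2$, they can be taken in the product setting.
\end{thm}

\textit{Proof Sketch:} Take $K=2$. A default action meets the target under the reference but fails badly under a shift. A risky action resists the shift, but usually misses the target by about $\epsilon$. In each phase of about $\epsilon^{-2}$ rounds, the environment points the risky action along a posterior sample of an $m$-dimensional block of the parameter. With probability $\epsilon$ it uses the true block instead. The risky action then meets the target, the benchmark jumps, and the default action loses a constant per round. The learner cannot tell the two cases apart, so it loses $\Omega(\epsilon)$ per round. The observations allow $\epsilon^2\asymp md/T$, and each of the $\epsilon^3T$ substitutions uses up one of the $d/m$ blocks. These constraints and $m\le d$ give the two rates.\qed

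Planting an action in each phase while keeping the posterior Gaussian follows \cite{jin}. The new effect is that, under RS, a rare planted action is enough to force exploration in every phase.

\begin{cor}\label{cor:minimax}
Let $T\ge d_0^2$, $\Gamma\ge d_0\log(1+T)$ and $\min\{K,\Gamma\}\le\sqrt T$. In the worst case over problems with $K$ actions and $\gamma_T\le\Gamma$, the minimax expected RS regret is
\[
\tilde\Theta\Big(\min\Big\{D\sqrt T,\ \big(\min\{K,\Gamma\}\,D^2T^3\big)^{1/5}\Big\}\Big).
\]
\end{cor}

This follows from Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} with $d=\lfloor\min\{\Gamma/\log(1+T),\sqrt T\}\rfloor$.

Theorem~\ref{thm:lower} uses a very large context set. For nonadaptive designs, a union bound replaces the factor $\sqrt{\gamma_T}$ in the confidence width by $\sqrt{\log|\cZ|}$, so one might still hope for regret $\tilde O(\sqrt{\gamma_TT})$ on small domains. This also fails.

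\begin{thm}\label{thm:finite}
For every integer $m\ge m_0$ there is a problem in the product setting, with two actions, $2m^3+1$ contexts and a kernel of rank $O(m^2\log m)$, that forces regret $c_0\sqrt{m^3T}$ for every $T\ge m^9$. This is $\tilde\Omega(\gamma_T^{3/4}\sqrt T)$.
\end{thm}

\textit{Proof Sketch:} Each of $m$ epochs presents $m^2$ nearly orthogonal directions in a fresh space of dimension $O(m\log m)$. If one of them is good, it leaves a trace of size at most $\epsilon/\sqrt m$ on the others, and these traces would normally reveal it in advance. We add to each direction one of $m^2$ nuisance coordinates, with a sign chosen by the environment. The nuisance coordinates are shared by all epochs, so they are known only to accuracy $\epsilon/\sqrt m$. By correlating each sign with the current estimation error, the environment cancels the trace in conditional mean. The second moments reveal too little.\qed

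The regret in Theorem~\ref{thm:finite} has order $\sqrt{|\cC|T}$. Up to logarithms, this is what Lemma~\ref{lem:bands} gives when each value of $f$ is estimated separately. The kernel is therefore of no help in this problem, although its rank is only $\tilde O(|\cC|^{2/3})$. Nearly orthogonal directions are the standard tool for lower bounds under misspecification \cite{du,lsw}. Here the model is exact, and the learner's own estimation error plays the role of the misspecification.

Lemma~\ref{lem:bands} turns both theorems into statements about inference. For the first, note that $d\sqrt T\le(d^2T^3)^{1/5}$ when $T\ge d^6$.

\begin{cor}\label{cor:bands}
For the kernel of Theorem~\ref{thm:lower} with $K=2$ and $T\ge d^6$, any valid bands satisfy
\[
\E\sum_{t=1}^T(\ucb_t-\lcb_t)(z_t)\ge c_0d\sqrt T-2
\]
for some $f$ and some adaptive design. For the kernel of Theorem~\ref{thm:finite} and $T\ge m^9$, the same holds with $c_0\sqrt{m^3T}-2$ on the right.
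\end{cor}

\section{Conclusion, limitations, and future research}\label{sec:concl}

We determined the minimax regret of robust Bayesian satisficing against adaptive environments. The guarantee of RoBOS is optimal for small information gain. Beyond an explicit threshold, it is better to give up uniformly valid confidence bands, and the exponent of $T$ becomes $3/5$.

Our results have several limitations. The support of $q_t$ grows exponentially, so QuaRS establishes a statistical rate and is not a practical method. The lower bounds are worst case over kernels, and particular kernels can be easier. They also use an environment that knows $f$ and sees past rewards.

Three questions remain open. The first is whether Theorem~\ref{thm:upper} can be achieved in polynomial time. The second is the rate when both $K$ and $\gamma_T$ exceed $\sqrt T$, where our bounds do not match. The third is the exact exponent of $\gamma_T$ for long horizons on domains of polynomial size, which we place between $3/4$ and $1$.

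\appendix
\section{Table of notations}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$D$, $K_*$ & effective dimension and effective number of actions\\
$\alpha$, $\beta$, $\zeta$ & selected mass, interval multiplier and bonus\\
$q_t$, $\nu_t$, $p_t$ & laws of a candidate, a selected candidate and the action\\
$\hat\kappa_t(v)$, $\hat x_t(v)$ & claim and recommendation of candidate $v$\\
$\delta_c$ & point mass at context $c$\\
$C$ & a universal constant that may change from line to line\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:bands}}

Whether the bands of round $t$ contain $f$ is determined before $c_t$ is drawn. If they do, then $\kappa_t(x_t;\ucb_t)\le\kappa_t(x_t^*;\ucb_t)\le\kappa_t$. Hence $\inner{P_t^*,\ucb_t(x_t,\cdot)}\ge\tau-\kappa_t\Delta(P_t^*,P_t)$, and $r_t\le\E_{c\sim P_t^*}(\ucb_t-\lcb_t)(x_t,c)$. Otherwise $r_t\le2$, and this has probability at most $1/T$. Take expectations and sum.\qed

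\subsection{Proof of Lemma~\ref{lem:witness}}

Write $U:=\ucb_t^v$. If $\kappa_t(x;U)=0$, take $Q_{t,v,x}=P_t$. Otherwise the sets
\[
\{Q:\inner{Q,U_x}\le\tau-\kappa\Delta(Q,P_t)\},\qquad 0\le\kappa<\kappa_t(x;U),
\]
are nonempty, compact and nested. Let $Q=Q_{t,v,x}$ lie in their intersection. If $\kappa:=\kappa_t(x;f)<\kappa_t(x;U)$, then
\[
\inner{Q,f_x}\ge\tau-\kappa\Delta(Q,P_t)\ge\inner{Q,U_x}.
\]
So the variable $f(x,c)-\clip(v+\beta s_t)(x,c)$ has mean at least $1/T$ under $Q$. It is at most $2$, so it is positive with probability at least $1/(2T)$. As $f\le1$, positivity implies $f(x,c)>v(x,c)+\beta s_t(x,c)$.\qed

\subsection{Two auxiliary lemmas}

The first lemma collects known facts about ridge regression. Part (c) is the repair inequality used in \cite{jin}.

\begin{lem}\label{lem:ridge}
Let $\lambda=D$.
\begin{itemize}
\item[(a)] $\sum_ts_t(z_t)^2\le4D$.
\item[(b)] If $v$ is determined before $\eta_t$ is drawn, then
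\[
\E\norm{\mathsf U_t(v)-f}^2_{V_{t+1}}\le\E\big[\norm{v-f}^2_{V_t}-\tfrac12(v-f)(z_t)^2+s_t(z_t)^2\big].
\]
In particular, $\E\sum_t(\mu_t-f)(z_t)^2\le10D$.
\item[(c)] If $|v(z)-f(z)|>\beta s_t(z)$, then the repair at $z$ towards $f(z)$ reduces $\norm{v-f}^2_{V_t}$ by at least $\beta^2$.
\item[(d)] $\sum_xp_t(x)\ell_t(x)\le2K_*$.
\end{itemize}
\end{lem}

\begin{proof}
(a) For regularizer $1$ and any sequence of points, $\sum_ts_t(z_t)^2\le2\sum_t\log(1+s_t(z_t)^2)\le4\gamma_T$ by the matrix determinant lemma. Increasing the regularizer decreases $s_t$, and $s_t^2\le1/\lambda$. So the sum is at most $\min\{4\Gamma,T/D\}\le4D$.

(b) Let $e=v-f$. Then $\mathsf U_t(v)-f=V_{t+1}^{-1}(V_te+\eta_t\phi(z_t))$. The noise has conditional mean zero and variance at most one, so it contributes at most $s_t(z_t)^2$. The Sherman--Morrison formula gives
\[
\norm{V_te}^2_{V_{t+1}^{-1}}=\norm e^2_{V_t}-\frac{e(z_t)^2}{1+s_t(z_t)^2},
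\]
and $s_t\le1$. For the last claim, sum over $t$ and use $\norm f^2_{V_1}\le D$ and (a).

(c) Expanding the square, the change is $\beta^2-2\beta|v(z)-f(z)|/s_t(z)\le-\beta^2$.

(d) Let $A=A_t-I/T$. We need $\tr(AA_t^{-1})\le K_*$. The trace is at most the rank of $A$, which is at most $K$. Next, draw $\phi_1,\dots,\phi_T$ independently as $\phi(x,c_t)$ with $x\sim p_t$, and let $B_j=I+\sum_{i<j}\phi_i\phi_i^{\mathsf T}$. Operator convexity of the inverse gives $\E B_j^{-1}\succeq(I+TA)^{-1}$. By the first step of (a),
\[
4\gamma_T\ge\E\sum_{j=1}^T\norm{\phi_j}^2_{B_j^{-1}}\ge T\tr\big(A(I+TA)^{-1}\big)=\tr(AA_t^{-1}).\qedhere
\]
\end{proof}

Let $\E_t$ denote expectation given all earlier rounds together with $P_t$, $P_t^*$ and $c_t$. Under this conditioning, $v_t$ still has law $\nu_t$.

\begin{lem}\label{lem:step}
Suppose that $1/T\le\zeta\le1/8$. Fix a candidate $v$, and write $x=\hat x_t(v)$, $z=(x,c_t)$, $u=u_t(v)$, $g=g_t(v)$ and $\ell=\ell_t(x)$. Then
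\[
\E_t[u+u^2]\le2\zeta-\frac{g^2}{512\,\ell}+\frac{(\mu_t-f)(z)^2}{8K_*}.
\]
If $\lcb_t^v(z)\le f(z)$, then also $\E_t[u-u^2]\ge\zeta/4$.
\end{lem}

\begin{proof}
We have $\E_t\hat y_t(x)=f(z)+b$ with $b=-\phi(z)^{\mathsf T}A_t^{-1}f/T$. Since $A_t\succeq I/T$, the Cauchy--Schwarz inequality gives $|b|\le\sqrt{\ell/T}$. Given $z_t$, the second moment of $y_t$ is at most $2$, so $\E_t\hat y_t(x)^2\le2\norm{\phi(z)}^2_{A_t^{-1}}$. As $|\bar\mu+g/2|\le1$, it follows that $\E_t(\hat y_t(x)-\bar\mu-g/2)^2\le4\ell$. With $e:=f(z)-\bar\mu$, we obtain
\[
\E_tu=\zeta+\frac1{32}\Big(\frac{ge}\ell-\frac{g^2}{2\ell}+\frac{gb}\ell\Big),\qquad \E_tu^2\le2\zeta^2+\frac1{32}\cdot\frac{g^2}{4\ell},\qquad \frac{g|b|}\ell\le\frac{g^2}{8\ell}+\frac2T.
\]
For the first claim, use $ge/\ell\le g^2/(16\ell)+4e^2/K_*$ and $|e|\le|(\mu_t-f)(z)|$. The coefficient of $g^2/\ell$ becomes $\frac1{32}(\frac1{16}-\frac12+\frac18+\frac14)=-\frac1{512}$, and $\zeta+2\zeta^2+1/(16T)\le2\zeta$. For the second claim, the hypothesis gives $ge\ge g^2$. The coefficient of $g^2/\ell$ is then positive, and $\zeta-2\zeta^2-1/(16T)\ge\zeta/4$.
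\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $h:=\alpha\zeta T\ge1$. The hypotheses and \eqref{eq:params} give
\begin{equation}\label{eq:relations}
\frac1T\le\zeta\le\frac18,\qquad \frac{DL}{\beta^2}=h,\qquad \beta^5=K_*L\sqrt{T/D}\ge1,\qquad\frac{\alpha D}{K_*}=\frac h{\beta^2}\le h.
\end{equation}

\textbf{A comparator.} For the analysis only, we define a random path $v_1^*=0,v_2^*,\dots$ using auxiliary randomness that does not affect the interaction. In round $t$, it makes the random move conditioned on one of three events.
\begin{enumerate}
\item If $\hat\kappa_t(v_t^*)>\kappa_t$, it repairs upward at a point $(x_t^*,c)$ where $f>v_t^*+\beta s_t$. By Lemma~\ref{lem:witness}, this event has probability at least $1/(8KT^2)$.
\item Otherwise, if $\lcb_t^{v_t^*}>f$ at $(\hat x_t(v_t^*),c_t)$, it repairs downward there. This has probability $1/(4T)$. Since $f\ge-1$, we have $v_t^*-\beta s_t>f$ at that point.
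\item Otherwise it does nothing, which has probability $1-1/(2T)$. We call such a round {\em clean}.
\end{enumerate}
It then applies $\mathsf U_t$. Note that $v_t^*$ lies in the support of $q_t$, and that whether round $t$ is clean does not depend on $v_t$ or $y_t$. We include the comparator's past in the conditioning of $\E_t$. Let $N_{\rm rep}$ be its number of repairs. Parts (a)--(c) of Lemma~\ref{lem:ridge} give $0\le D+4D-\beta^2\E N_{\rm rep}$. Hence $L\,\E N_{\rm rep}\le5h$.

\textbf{Comparing weights.} Fix a realization of the interaction, and let $W:=\prod_t\E_{v\sim q_t}M_t(v)$. By induction on $t$, $W$ is the expectation of $\prod_tM_t(v'_t)$ over a path $(v_t')$ that starts at $0$ and makes unconditioned random moves, each followed by $\mathsf U_t$. For each sequence of moves that the comparator can make, the ratio of its unconditioned probability to its comparator probability is at least $(1-\frac1{2T})^T(8KT^2)^{-N_{\rm rep}}$. We change measure, apply Jensen's inequality, and then average over the interaction. This yields
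\[
\E\log W\ge\E\sum_t\log M_t(v_t^*)-\log(8KT^2)\,\E N_{\rm rep}-1.
\]
For all real $u$ we have $\log(1+u+u^2)\ge u-u^2$. For $u\ge-1/2$ this follows from $\log(1+u)\ge u-u^2$, and for $u<-1/2$ from $u-u^2<-3/4<\log(3/4)$. By concavity, $\log M_t\ge\chi_t(u_t-u_t^2)$. So Lemma~\ref{lem:step} gives $\E_t\log M_t(v_t^*)\ge\zeta\chi_t(v_t^*)/4$ in clean rounds. In the other rounds we use $M_t\ge3/4$. Define
\[
S:=\E\sum_t\chi_t(v_t^*)\,\ind(t\text{ is clean}),\qquad G:=\E\sum_t\frac{g_t(v_t)^2}{\ell_t(x_t)}.
\]
Since $\log(8KT^2)+\log(4/3)\le L$, we have shown that $\E\log W\ge\zeta S/4-6h$.

On the other hand, $\log\E_{q_t}M_t\le\alpha\E_{\nu_t}[u_t+u_t^2]$ by \eqref{eq:mult}. Lemma~\ref{lem:step}, Lemma~\ref{lem:ridge}(b) and \eqref{eq:relations} give
\[
\E\log W\le\alpha\Big(2\zeta T-\frac G{512}+\frac{10D}{8K_*}\Big)\le4h-\frac{\alpha G}{512}.
\]
Thus $\zeta S/4+\alpha G/512\le10\alpha\zeta T$, and so
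\begin{equation}\label{eq:SG}
S\le40\alpha T,\qquad G\le5120\,\zeta T.
\end{equation}

\textbf{Bounding the regret.} Call round $t$ {\em optimistic} if $\hat\kappa_t(v_t^*)\le\kappa_t$ and $\chi_t(v_t^*)<1$. The expected number of other rounds is at most $\E N_{\rm rep}+S\le41\alpha T$, because $\E N_{\rm rep}\le5h\le\alpha T$. Each of them has $r_t\le2$. In an optimistic round, \eqref{eq:quantile} gives $\hat\kappa_t(v_t)\le\kappa_t$. By the definition of fragility,
\[
r_t\le\E_{c\sim P_t^*}\big(\ucb_t^{v_t}-f\big)^+(x_t,c).
\]
In every round,
\[
\big(\ucb_t^{v_t}-f\big)^+(z_t)\le g_t(v_t)+|(\mu_t-f)(z_t)|+2\beta s_t(z_t)+1/T.
\]
We sum over $t$ and apply the Cauchy--Schwarz inequality with parts (d), (b) and (a) of Lemma~\ref{lem:ridge}:
\[
\E\Rrs\le82\alpha T+\sqrt{2K_*TG}+\sqrt{10DT}+4\beta\sqrt{DT}+1.
\]
By \eqref{eq:SG}, the second term is at most $102\alpha T$. Also $1\le\sqrt{DT}\le\beta\sqrt{DT}=\alpha T$. The total is at most $200\alpha T$.\qed

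\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a kernel of rank at most $408d$. Replacing $d$ by $\lfloor d/408\rfloor$ then changes only the constants. Let $a\le1/50$ be a small universal constant, fixed at the end. The constants $C$ do not depend on $a$. Put
\begin{gather*}
N:=\min\{K-1,d\},\qquad\bar N:=\frac N{1+\log N},\qquad m:=\Big\lceil\min\big\{d,(\bar N^2T/d)^{1/5}\big\}\Big\rceil,\\
\sigma^2:=\frac{a^2d}T,\qquad\epsilon:=\sigma\sqrt m,\qquad n:=\Big\lceil\frac{\bar NT}{md}\Big\rceil,\qquad J:=\Big\lceil\frac Nm\Big\rceil+\Big\lceil\frac{200d}m\Big\rceil .
\end{gather*}
Since $T\ge d^2$, $1\le\bar N\le d$ and $m^5\le32\bar N^2T/d$, we have
\begin{equation}\label{eq:lbparams}
d^{1/5}\le m\le d,\quad\epsilon\le a,\quad n\le T,\quad \frac{n\epsilon^2}{\bar N}\le2a^2,\quad\frac{\epsilon T}n\le\frac dm,\quad Jm\le203d.
\end{equation}
It suffices to force regret $\epsilon T/64$, because $\epsilon T=a\sqrt{mdT}\ge a\min\{d\sqrt T,(\bar Nd^2T^3)^{1/5}\}$.

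\textbf{The reward functions.} Split $\mathbb R^{Jm}$ into $J$ blocks of $m$ coordinates. Let $\mathcal W$ be the set of vectors that have entries $\pm m^{-1/2}$ on one block and vanish elsewhere. The contexts are a symbol $\star$ and all {\em menus} $c=(w_1,\dots,w_N)\in\mathcal W^N$. Actions $1,\dots,N$ are {\em risky}. All other actions are copies of a {\em default} action $0$. For $\theta=(\theta_1,\dots,\theta_J)\in\mathbb R^{Jm}$, a menu $c$ and $i\in[N]$, let
\[
f(i,c)=\inner{w_i,\theta}-\epsilon/2,\qquad f(i,\star)=0,\qquad f(0,c)=0,\qquad f(0,\star)=-1/2.
\]
Take the kernel with features $(w_i,1,0)/\sqrt2$ at $(i,c)$, $(0,0,1)$ at $(0,\star)$, and zero elsewhere. Its rank is at most $204d$, and $\norm f^2\le2\norm\theta^2+\epsilon^2/2+1/4$. Let $\Delta(P,P')=\norm{P-P'}_2$, the MMD of the identity kernel. Every reference will be $\delta_c$ for a menu $c$. The default action then has fragility at most $1/2$, so Assumption~\ref{ass:feasible} holds.

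Draw $\theta\sim\mathcal N(0,\sigma^2I)$, and let
\[
\cE:=\big\{\norm\theta\le1/100\text{ and }\norm{\theta_b}_1/\sqrt m\ge\epsilon/2\text{ for all }b\in[J]\big\}.
\]
The variable $\norm{\theta_b}_1/\sqrt m$ is $1$-Lipschitz in $\theta_b$ and has mean $\sqrt{2/\pi}\,\epsilon$. Markov's inequality and Gaussian concentration give $\PP(\cE^c)\le Ca^2+Je^{-m/25}$. On $\cE$ we have $\norm f\le1$, and for the reference $\delta_c$,
\begin{equation}\label{eq:jump}
f(j,c)\ge0\text{ for some }j\in[N]\quad\Longrightarrow\quad\kappa_t\le1/50 .
\end{equation}
Indeed, $f_j\ge-1/50$ everywhere, so $\inner{P,f_j}\ge-(1-P(c))/50\ge-\Delta(P,\delta_c)/50$. Since $\Delta(\delta_\star,\delta_c)=\sqrt2$, the default action then has regret at least $1/4$ when $P_t^*=\delta_\star$.

For $K=2$, we instead let $k_\cX$ be the identity kernel, and let $k_\cC$ have features $(w_1,1,0)/\sqrt2$ at a menu and $(0,0,1)$ at $\star$. We use the product kernel and the MMD of $k_\cC$. The rank bound doubles, while the bound on $\norm f$ and the value of $\Delta(\delta_\star,\delta_c)$ are unchanged. By the Cauchy--Schwarz inequality, an action with $f(x,c)\ge0$ has fragility at most $\norm{f_x}_{k_\cC}$. We have $\norm{f_0}_{k_\cC}\le1/2$, and $\norm{f_1}_{k_\cC}\le1/50$ on $\cE$. So Assumption~\ref{ass:feasible} and \eqref{eq:jump} still hold, and the rest of the proof is the same.

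\textbf{The environment.} There are $\lfloor T/n\rfloor$ phases of $n$ rounds. Blocks will be {\em retired} as play proceeds. For each unretired block $b$, the environment maintains the usual Gaussian posterior $\mathcal N(\bar\theta_b,\Sigma_b)$, computed from the observed rewards that involve this block. At the start of a phase it proceeds as follows.
\begin{enumerate}
\item It assigns each risky action $i$ to one of the first $\lceil N/m\rceil$ unretired blocks, called $b(i)$, by a fixed rule with at most $m$ actions per block.
\item It draws an independent label $j$. The label is $0$ with probability $1-\epsilon$, and is otherwise uniform on $[N]$.
\item For each risky $i\ne j$, it draws $\theta_i'\sim\mathcal N(\bar\theta_{b(i)},\Sigma_{b(i)})$ independently. If $j\ne0$, it sets $\theta_j':=\theta_{b(j)}$.
\item It forms the menu $c$ in which $w_i$ equals $\sgn(\theta_i')/\sqrt m$ on block $b(i)$.
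\end{enumerate}
In each round of the phase, $P_t=\delta_c$, and a fresh fair coin decides whether $P_t^*$ is $\delta_c$ or $\delta_\star$. At the end of the phase, the environment retires block $b(j)$ if $j\ne0$, and every other block with $\norm{\bar\theta_b}>\epsilon/10$. If too few blocks remain, it stops running phases. In all remaining rounds it sets $P_t=P_t^*=\delta_c$ for a fixed menu $c$. For each $\theta$, this is an admissible adaptive environment.

Let $\cF$ be the history at the start of a phase, enlarged by all earlier labels and vectors $\theta_i'$. Given the label, each $\theta_i'$ is either drawn from a law determined by the past or equal to a block that is then retired. The likelihood of the unretired blocks therefore consists only of the Gaussian reward terms. So, given $\cF$, these blocks are independent with laws $\mathcal N(\bar\theta_b,\Sigma_b)$, and $\Sigma_b\preceq\sigma^2I$.

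\textbf{The blocks rarely run out.} By \eqref{eq:lbparams}, the expected number of nonzero labels is at most $d/m$. Freeze $\bar\theta_b$ when block $b$ is retired, using its value at the start of the phase if $b=b(j)$. For any other unretired block, $\norm{\bar\theta_b}^2+\tr\Sigma_b$ is the posterior mean of $\norm{\theta_b}^2$. Its expected change over a phase, given $\cF$ and the label, is therefore zero. An observation along a unit vector $w$ lowers the trace by $\norm{\Sigma_bw}^2/(1+w^{\mathsf T}\Sigma_bw)\le\sigma^4$. Hence $\E\sum_b\norm{\bar\theta_b}^2\le\sigma^4T$ at the end of play.

The expected number of blocks retired for a large mean is thus at most $100\sigma^4T/\epsilon^2=100a^2d/m\le d/m$. By Markov's inequality, all phases are run with probability at least $0.99$.

\textbf{The label is hidden.} Condition on $\cF$ at the start of a phase that is run. Let $\PP_j$ be the conditional law given label $j$, and let $\PP_+:=\frac1N\sum_{j=1}^N\PP_j$. We can generate $\PP_j$ by drawing $(\theta,\theta')$ as under $\PP_0$ and then overwriting $\theta_{b(j)}$ with $\theta_j'$. This leaves the menu unchanged. It changes the mean of a reward only if $c_t=c$ and $x_t=i$ is risky with $b(i)=b(j)=:b$. Identifying $w_i$ with its restriction to block $b$, such a round contributes Kullback--Leibler divergence
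\[
\tfrac12\inner{w_i,\theta_b-\theta_j'}^2\le\inner{w_i,\theta_b-\bar\theta_b}^2+\inner{w_i,\theta_j'-\bar\theta_b}^2 .
\]
Let $\Theta_b$ be the matrix whose columns are $\theta_j'-\bar\theta_b$ for $b(j)=b$. By convexity and the chain rule, the laws of the learner's transcript of the phase satisfy
\[
\frac1N\sum_{j=1}^N\mathrm{KL}(\PP_0\,\|\,\PP_j)\le\frac nN\,\E_0\Big[m\max_i\inner{w_i,\theta_{b(i)}-\bar\theta_{b(i)}}^2+\max_b\norm{\Theta_b}^2_{\rm op}\Big].
\]
Under $\PP_0$ and given $\theta'$, each inner product on the right is a centered Gaussian with variance at most $\sigma^2$. So the first maximum has mean at most $C\sigma^2(1+\log N)$. The norm of a standard Gaussian matrix with at most $m$ rows and columns exceeds $2\sqrt m+t$ with probability at most $e^{-t^2/2}$ \cite[Theorem~II.13]{davidson}. At most $N\le m^5$ blocks are in use, so the second maximum has mean at most $C\sigma^2m$.

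The right side is therefore at most $Cn\epsilon^2/\bar N\le Ca^2$. By Pinsker's inequality, the laws of the transcript under $\PP_0$ and $\PP_+$ are within total variation distance $Ca$.

\textbf{The regret of a phase.} Let $\Lambda$ be the fraction of rounds of the phase in which a risky action is played. Let $\cE_0$ be the event that $f(i,c)\le-\epsilon/4$ for all $i\in[N]$. Since $\norm{\bar\theta_b}\le\epsilon/10$ on unretired blocks, the Gaussian tail bound gives $\PP_0(\cE_0^c)\le Ne^{-m/100}$.

On $\cE_0$, a risky action has regret at least $\epsilon/4$ when $P_t^*=\delta_c$. Under $\PP_j$ with $j\ne0$ and on $\cE$, we have $f(j,c)=\norm{\theta_{b(j)}}_1/\sqrt m-\epsilon/2\ge0$. By \eqref{eq:jump}, the default action then has regret at least $1/4$ when $P_t^*=\delta_\star$. The coin of round $t$ is independent of $x_t$, $\theta$ and the menu. So the regret $R$ of the phase satisfies
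\begin{align*}
\E[R\,\ind(\cE)\mid\cF]&\ge(1-\epsilon)\frac{n\epsilon}8\,\E_0[\Lambda\,\ind(\cE\cap\cE_0)]+\epsilon\,\frac n8\,\E_+[(1-\Lambda)\ind(\cE)]\\
&\ge\frac{n\epsilon}{16}\Big(1-Ca-Ne^{-m/100}-2\PP(\cE^c\mid\cF)\Big).
\end{align*}
The last step uses the independence of the label from $\theta$. We now average over $\cF$, counting $R$ as zero if the phase is not run. Choose $a$ small and then $d_0$ large, recalling that $m\ge d^{1/5}$. This gives $\E[R\,\ind(\cE)]\ge n\epsilon/32$. Summing over at least $T/(2n)$ phases, $\E[\Rrs\,\ind(\cE)]\ge\epsilon T/64$. Some fixed $\theta\in\cE$ therefore has expected regret at least $\epsilon T/64$.\qed

\subsection{Proof of Theorem~\ref{thm:finite}}

\textbf{The reward functions.} Let $m':=\lceil40m\log m\rceil$. By Hoeffding's inequality and a union bound over pairs of random sign vectors, there are unit vectors $w_1,\dots,w_{m^2}\in\mathbb R^{m'}$ with $|\inner{w_i,w_j}|\le1/(2\sqrt m)$ for $i\ne j$. For a small universal constant $a\le1$, put
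\[
n:=\lfloor T/m^3\rfloor\ge m^6,\qquad\epsilon:=a/\sqrt n,\qquad\sigma:=\epsilon/\sqrt m .
\]
The actions are $0$ and $1$. The contexts are $\star$ and the triples $c=(e,i,\omega)\in[m]\times[m^2]\times\{\pm1\}$. For $\xi\in\mathbb R^{m^2}$ and $\theta_1,\dots,\theta_m\in\mathbb R^{m'}$, let
\[
f(1,c)=\omega\xi_i+\inner{w_i,\theta_e}-\epsilon/2,\qquad f(1,\star)=0,\qquad f(0,c)=0,\qquad f(0,\star)=-1/2 .
\]
Let $k_\cX$ be the identity kernel. Let $k_\cC$ have features $(\omega\mathbf e_i,\ \mathbf e_e\otimes w_i,\ 1,\ 0)/\sqrt3$ at $c$ and $(0,0,0,1)$ at $\star$, where $\mathbf e_i$ and $\mathbf e_e$ are standard basis vectors. The product kernel has rank at most $2(m^2+mm'+2)$.

Draw $\xi\sim\mathcal N(0,\sigma^2I)$, and let $\cE:=\{\max_i|\xi_i|\le\epsilon/4\}$. For large $m$, we have $\PP(\cE^c)\le2m^2e^{-m/32}\le1/10$. Below, at most one $\theta_e$ is nonzero, and it has norm $\epsilon\le m^{-3}$. So on $\cE$, for large $m$, we have $\norm{f_1}_{k_\cC}\le1/50$ and $\norm f\le1$. As in the previous proof, Assumption~\ref{ass:feasible} holds for the references $\delta_c$, and \eqref{eq:jump} holds on $\cE$.

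\textbf{The environments.} There are $m^3$ phases $(e,i)$ of $n$ rounds, in lexicographic order. We call $e$ the epoch. In phase $(e,i)$, the environment picks a sign $\omega$ and sets $c=(e,i,\omega)$. In each round $P_t=\delta_c$, and a fresh fair coin decides whether $P_t^*$ is $\delta_c$ or $\delta_\star$. Leftover rounds use a fixed triple.

In each round in which the learner does not observe a noisy value of $f(1,c)$, the environment simulates one privately. The {\em data} of a phase consist of its sign and these $n$ real or simulated values. The learner's transcript is obtained from the data, the coins and its own randomness. Consider the following worlds.
\begin{itemize}
\item In the {\em null world}, all $\theta_e$ are zero and all signs are independent and uniform. Given the data of the epochs before $e$, the $\xi_i$ are independent Gaussians with means $\bar\xi_i$ and common variance $\sigma_e^2=(\sigma^{-2}+(e-1)n)^{-1}$. As $mn\sigma^2=a^2\le1$, we have $\sigma^2/2\le\sigma_e^2\le\sigma^2$.
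\item In {\em world $(e,j)$}, $\theta_e=\epsilon w_j$ and the other $\theta_{e'}$ are zero. Signs are uniform except in the phases $(e,i)$ with $i<j$. For these, put $b_i:=\epsilon\inner{w_i,w_j}$ and $\rho_i:=b_i/(\sigma_e\sqrt{2/\pi})$. The sign equals $\omega$ with probability
\[
\tfrac12\big(1-\omega\rho_i\sgn(\xi_i-\bar\xi_i)\big).
\]
This is a probability because $|b_i|\le\sigma/2$ implies $|\rho_i|\le\sqrt\pi/2<1$.
\end{itemize}

\textbf{The worlds are close.} We compare the null world with world $(e,j)$ up to the end of phase $(e,j)$. The earlier epochs have the same joint law with $\xi$ in both worlds. Given their data, the data of phases $(e,1),\dots,(e,j)$ are independent in both worlds, since they involve distinct coordinates of $\xi$.

Consider a phase $(e,i)$ with $i<j$. In both worlds its sign is uniform, and its values are
\[
\omega\bar\xi_i-\epsilon/2+Y+\text{noise}
\]
for a single random variable $Y$. In the null world, $Y=\omega(\xi_i-\bar\xi_i)$ has law $\mathcal N(0,\sigma_e^2)$ given $\omega$. In world $(e,j)$, $Y=\omega(\xi_i-\bar\xi_i)+b_i$. Given $\omega$, the first summand has density $y\mapsto1-\rho_i\sgn(y)$ with respect to $\mathcal N(0,\sigma_e^2)$. This density is at most $2$, and the resulting mean is $-\rho_i\sigma_e\sqrt{2/\pi}=-b_i$.

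In both worlds, then, $\E[Y\mid\omega]=0$ and $\E[e^{Y^2/(8\sigma^2)}\mid\omega]\le C$. Let $Y'$ be an independent copy of $Y$ given $\omega$. The $\chi^2$-divergence of the data of the phase from the law with a uniform sign and $Y=0$ equals
\[
\E e^{nYY'}-1\le\E\big[(nYY')^2e^{n|YY'|}\big]\le C(n\sigma^2)^2=\frac{Ca^4}{m^2}.
\]
Here we used $e^x\le1+x+x^2e^{|x|}$, the identity $\E YY'=0$, and the fact that $n\sigma^2=a^2/m$ is small. The Kullback--Leibler divergence is at most the $\chi^2$-divergence, and it adds over the fewer than $m^2$ phases. By Pinsker's inequality and the triangle inequality, the data of all phases with $i<j$ are within total variation distance $Ca^2$ in the two worlds.

In phase $(e,j)$, the worlds differ only by a shift of $\epsilon$ in $n$ values. This contributes divergence at most $n\epsilon^2/2=a^2/2$. For small $a$, the total variation distance up to the end of this phase is therefore at most $1/10$.

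\textbf{The regret.} Let $\Lambda_{e,j}$ be the fraction of rounds of phase $(e,j)$ in which action $1$ is played. Suppose first that $\Lambda_{e,j}$ has mean at least $1/2$ in the null world for every phase. On $\cE$, the null world has $f(1,c)\le-\epsilon/4$ for all triples $c$. In that world,
\[
\E[\Rrs\,\ind(\cE)]\ge m^3n\cdot\frac\epsilon8\Big(\frac12-\frac1{10}\Big)=\frac a{20}\,m^3\sqrt n .
\]
Otherwise, some $\Lambda_{e,j}$ has mean below $1/2$ in the null world, and hence below $3/5$ in world $(e,j)$. In that world and on $\cE$, phase $(e,j)$ has $f(1,c)\ge\epsilon/4$. By \eqref{eq:jump},
\[
\E[\Rrs\,\ind(\cE)]\ge\frac n8\Big(\frac25-\frac1{10}\Big)\ge\frac3{80}\,m^3\sqrt n .
\]
Finally, $m^3\sqrt n\ge\sqrt{m^3T/2}$. In either case, some fixed $\xi\in\cE$ gives the required reward function and environment.\qed

\end{document}
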